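\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hr}{\hat r}
\newcommand{\tv}{\tilde v}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{A Restricted Isometry Condition of Optimal Order for the Dynamic Thresholding Algorithm with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic thresholding algorithm with memory (DTAM) of Sun, Zhao, Zhou and Huang seeks a $k$-sparse solution of a linear inverse problem. It depends on a selection parameter $\gamma$, a generalized mean function and a forgetting factor $\beta$. Its known error bound requires both $\beta$ and the restricted isometry constant $\delta_{3k}$ to be $O(\gamma^2/k)$. We prove that DTAM converges linearly and stably for every $\beta\in[0,1)$ once $\delta_{3k}\le c_0(1-\beta)$, where $c_0$ is an absolute constant. The condition does not involve $k$, $\gamma$ or the mean function, and the noise is amplified by a factor $O(1/(1-\beta))$. Examples show that the order of $1-\beta$ is optimal both in the condition and in the noise factor. We also give an explicit sufficient condition, which is weaker than the known one for every $k\ge2$. It holds when $\delta_{3k}\le0.225$ and $\beta=0$, and when $\delta_{3k}\le0.085$ and $\beta\le0.4$. For the mean function used in the original experiments, the convergence rate is independent of $k$ as well.
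\end{abstract}

\section{Introduction}

In a sparse linear inverse problem one observes
\begin{equation}\label{SLIP}
y=Ax+\nu,
\end{equation}
where $A\in\mathbb{R}^{m\times n}$ has fewer rows than columns, $\nu$ is noise, and the unknown $x$ is close to a vector with at most $k$ nonzero entries. A standard way to estimate $x$ is to solve
\begin{equation}\label{model}
\min_{z\in\mathbb{R}^n}\{F(z):=\|y-Az\|_2^2:\ \|z\|_0\le k\}.
\end{equation}
Guarantees for algorithms that address \eqref{model} are usually expressed through the restricted isometry constants (RICs) $\delta_s$ of $A$ \cite{CT05}. It matters whether the admissible value of the RIC depends on $k$. A normalized Gaussian matrix has $\delta_{3k}\le\delta$ with high probability when $m$ is a large multiple of $\delta^{-2}k\ln(en/k)$ \cite[Chapter 9]{FR13}. With this estimate, a constant $\delta$ leads to a number of measurements nearly linear in $k$, while $\delta$ of order $1/k$ leads to a cubic number.

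Hard thresholding pursuit \cite{F11} chooses the next support from the largest entries of a gradient step. Zhao \cite{Z20} proposed to let the error metric $F$ guide this choice, which gave the relaxed optimal $k$-thresholding pursuit; see also \cite{ZL21} and the heavy-ball version in \cite{SZZ23}. Meng, Zhao, Ko\v{c}vara and Sun \cite{MZKS22} studied a variant that keeps only the $q\ge k$ largest entries of the gradient. In dynamic orthogonal matching pursuit \cite{ZL23}, the number of selected entries varies from step to step. Sun, Zhao, Zhou and Huang \cite{DTAM} combined these ideas with a memory of past gradients, discounted by a factor $\beta$, and obtained DTAM. The number $q\le k$ of selected entries is determined by a parameter $\gamma\in(0,1]$ and a generalized mean function.

The main theorem of \cite{DTAM} is, to our knowledge, the only error bound available for DTAM. As explained in Section \ref{sec-alg}, its hypotheses imply
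\begin{equation}\label{old}
3.65\,\delta_{3k}+2\beta<1-\sqrt{1-\gamma^2/k}.
\end{equation}
For $\gamma=0.1$ and $k=100$ this forces $\delta_{3k}<1.4\times10^{-5}$ and $\beta<2.6\times10^{-5}$. The value $\beta=0.4$, with which DTAM performs well in the experiments of \cite{DTAM}, is excluded for every $k\ge2$.

Results on related methods do not close this gap. Recent work on sparse or scaled search directions \cite{MZ26,SMZ26} concerns other algorithms, and the conditions in \cite{MZ26} cannot be met when the small gradient entries are discarded completely. The support exploration algorithm \cite{SEA} accumulates gradients, but its recovery conditions also involve the signal. The work closest to ours in method is that of Jain, Tewari and Dhillon \cite{JTD11}. They obtained a condition independent of $k$ for partial hard thresholding by showing that $F$ decreases, and they did so by comparing the entries that enter the support with those that leave it. We borrow this comparison. Their monotonicity argument uses a short step along the current gradient followed by hard thresholding. It does not apply to DTAM, in which the memory can lengthen the step by a factor $1/(1-\beta)$ and $F$ can increase.

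In this paper we improve the main theorem of \cite{DTAM} in three respects.
\begin{itemize}
\item[(i)] We prove an error bound under the condition $\delta_{3k}\le c_0(1-\beta)$, and also under an explicit condition that involves only $\delta_{3k}$ and $\beta$ (Theorem \ref{main}). Every $\beta\in[0,1)$ is allowed, and $q$ may be chosen arbitrarily at each step.
\item[(ii)] The noise factor is $O(1/(1-\beta))$, whatever $k$ and $\gamma$ are. For the mean function used in the experiments of \cite{DTAM}, the rate does not depend on $k$ either (Corollary \ref{cor}).
\item[(iii)] DTAM can fail on noiseless data with $\delta_{3k}=O(1-\beta)$, and it can amplify noise by a factor of order $1/(1-\beta)$ (Theorem \ref{sharp}). Hence both orders are optimal.
\end{itemize}

Section \ref{sec-pre} recalls the algorithm and collects basic estimates. Section \ref{sec-bound} proves the error bound, Section \ref{sec-sharp} proves its optimality, and Section \ref{sec-con} concludes.

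\section{Preliminaries and the algorithm}\label{sec-pre}

Table \ref{tab} lists the general notation. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{table}[htbp]
\centering
\caption{Notation}\label{tab}
\vspace{0.2cm}
\begin{tabular}{ll}
\hline
$\overline U$ & complement of $U$ in $\{1,\dots,n\}$\\
$h_U$ & vector equal to $h$ on $U$ and to zero elsewhere\\
$|h|$, $h\circ h'$ & entrywise absolute value and entrywise product\\
$\mathcal L_s(h)$ & indices of $s$ entries of $h$ of largest magnitude\\
$\|h\|$ & Euclidean norm\\
$\|h\|_{[s]}$ & the norm $\max_{|U|\le s}\|h_U\|$\\
$t_+$ & $\max\{t,0\}$\\
$P\lesssim Q$ & $P\le CQ$\\
\hline
\end{tabular}
\end{table}

\subsection{Basic inequalities}

\begin{Def}[\cite{CT05}]
The RIC $\delta_s$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|h\|^2\le\|Ah\|^2\le(1+\delta)\|h\|^2$ whenever $\|h\|_0\le s$.
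\end{Def}

\begin{Lem}[\cite{F11,FR13}]\label{lem-rip}
If $|U\cup\supp(h)|\le s$, then $\|((I-A^TA)h)_U\|\le\delta_s\|h\|$. Moreover, $\|A^Tb\|_{[s]}\le\sqrt{1+\delta_s}\,\|b\|$ for every $b\in\mathbb{R}^m$.
\end{Lem}

Throughout, $\delta:=\delta_{3k}<1/3$. For $x$ as in \eqref{SLIP} we put
\[
S=\mathcal L_k(x),\qquad \nu'=y-Ax_S,\qquad \eps=\|A^T\nu'\|_{[3k]}\le\sqrt{1+\delta}\,\|\nu'\|.
\]

\subsection{The algorithm and its known error bound}\label{sec-alg}

\noindent\textbf{Algorithm (DTAM \cite{DTAM}).} Fix $\beta\in[0,1)$ and let $x^0=0$, $S^0=\emptyset$. For $p=0,1,\dots$ do the following.
\begin{itemize}
\item[S1.] Compute $\hr^p=A^T(y-Ax^p)$ and $r^p=\sum_{t=0}^p\beta^{p-t}\hr^t$. Choose $q_p\in\{1,\dots,k\}$, and put $\Omega^p=\mathcal L_{q_p}(r^p)$ and $u^p=x^p+r^p_{\Omega^p}$.
\item[S2.] Put $T^p=\supp(x^p)$ and $V^p=T^p\cup\Omega^p$. If $|V^p|\le k$, take $S^{p+1}=V^p$. Otherwise take $S^{p+1}=\mathcal L_k(u^p\circ w^p)$, where $w^p$ solves
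\begin{equation}\label{QP}
\min\Big\{F(u^p\circ w):\ w\in[0,1]^n,\ \supp(w)\subseteq V^p,\ \sum_iw_i=k\Big\}.
\end{equation}
\item[S3.] Let $x^{p+1}$ minimize $F$ over the vectors supported in $S^{p+1}$.
\end{itemize}
As in the analysis of \cite{DTAM}, the set $S^{p+1}$ is taken inside $V^p$. Apart from this, ties may be broken in any way, and $w^p$ may be any minimizer.

In \cite{DTAM} the number $q_p$ is determined as follows. Let $h\in[0,1]^k$ list the entries of $|r^p|/\|r^p\|_{[k]}$ on $\mathcal L_k(r^p)$. Then
\begin{equation}\label{rule}
q_p=\min\{i:\ f(h_{\mathcal L_i(h)})\ge\gamma f(h)\}.
\end{equation}
Here $\gamma\in(0,1]$, and $f$ is a generalized mean function shifted so that $f(0)=0$. It is smooth, convex and strictly increasing in each variable. Our error bound holds for every sequence $(q_p)$. The selection rule affects only the rate, through a number $\alpha\in(0,1]$ such that
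\begin{equation}\label{alpha}
\|r^p_{\Omega^p}\|^2\ge\alpha\|r^p\|_{[k]}^2\quad\text{for all }p.
\end{equation}
The value $\alpha=1/k$ is always admissible.

Theorem 3.5 of \cite{DTAM} gives linear convergence with ratio $\varrho$, up to a noise term, under hypotheses that entail
\[
\varrho:=\tilde\varrho+\beta+\frac{\beta}{(1-\delta_{2k})(\tilde\varrho+\beta)}<1,
\]
where
\[
\tilde\varrho:=\frac{1}{1-\delta_{2k}}\left(\sqrt2\,\delta+\delta\sqrt{\frac{5+\delta_{2k}}{1+\delta_{2k}}}+(1+\delta)\sqrt{1-g(\gamma)^2}\right).
\]
The number $g(\gamma)$, defined in \cite[Lemma 3.1]{DTAM}, satisfies $0<g(\gamma)\le\gamma\min_i\partial_if(0)/\|\nabla f(0)\|\le\gamma/\sqrt k$. Hence $\tilde\varrho\ge(\sqrt2+\sqrt5)\delta+\sqrt{1-\gamma^2/k}$. Since $\varrho<1$ implies $\tilde\varrho+2\beta<1$, we obtain \eqref{old}.

\subsection{Elementary properties of the iterates}

Let $v(z)=z+A^T(y-Az)$, $v^p=v(x^p)=x^p+\hr^p$ and $W^p=V^p\setminus S^{p+1}$. We use the quantities
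\begin{gather*}
L=\frac1{1-\beta},\qquad L_p=\sum_{t=0}^p\beta^t,\qquad E_p=\|x^p-x_S\|,\qquad G_p=\|\hr^p_{\Omega^p}\|,\qquad B_p=\|v^p_{W^p}\|,\\
\Lambda_p=\sum_{t=0}^p\beta^{p-t}\|x^t-x^p\|,\qquad \xi^p=\sum_{t=0}^p\beta^{p-t}|v^t-v^p|.
\end{gather*}
Thus $G_p$ measures what step $p$ selects and $B_p$ measures what it discards.

By S3, $\hr^p$ vanishes on $S^p\supseteq T^p$. Therefore
\begin{equation}\label{split}
x^p=v^p_{S^p}=v^p_{T^p},\qquad \hr^p=v^p_{\overline{T^p}}.
\end{equation}
Since $v(z)=x_S+(I-A^TA)(z-x_S)+A^T\nu'$, Lemma \ref{lem-rip} gives
\begin{gather}
\|(v(z)-v(z'))_U\|\le\delta\|z-z'\|\quad\text{if }|U\cup\supp(z-z')|\le3k,\label{vlip}\\
\|\hr^t-\hr^p\|_{[3k]}\le(1+\delta)\|x^t-x^p\|,\label{rlip}\\
\|\hr^p_U\|\ge(1-\delta)E_p-\eps,\quad \|v^p_{U\setminus S}\|\le\delta E_p+\eps\quad\text{if }U\supseteq S\cup T^p,\ |U|\le3k.\label{err}
\end{gather}
Summing \eqref{vlip} and \eqref{rlip} with the weights $\beta^{p-t}$, we get
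\begin{equation}\label{mem}
\|\xi^p_{V^p}\|\le\delta\Lambda_p,\qquad \|r^p-L_p\hr^p\|_{[3k]}\le(1+\delta)\Lambda_p,\qquad \|r^p_{\Omega^p}\|\le L_pG_p+(1+\delta)\Lambda_p.
\end{equation}
By \eqref{split}, with $r^{-1}=0$,
\begin{equation}\label{coord}
r^p_i=\sum_{t\le p,\ i\notin T^t}\beta^{p-t}v^t_i,\qquad
u^p_i=\begin{cases}v_i^p+\beta r_i^{p-1},&i\in\Omega^p,\\ v_i^p,&i\in V^p\setminus\Omega^p.\end{cases}
\end{equation}
So $r_i^p$ and $u_i^p$ are combinations of $v_i^0,\dots,v_i^p$ in which the coefficient of $v_i^t$ is $0$ or $\beta^{p-t}$. Denote the sums of these coefficients by $\mu_i^p$ and $b_i^p$, respectively. Then $0\le\mu_i^p\le L_p$ for all $i$, and for $i\in V^p$,
\begin{equation}\label{coef}
1\le b_i^p\le\min\{L_p,1+\mu_i^p\},\qquad |r_i^p-\mu_i^pv_i^p|\le\xi_i^p,\qquad |u_i^p-b_i^pv_i^p|\le\xi_i^p.
\end{equation}

\section{Error bound of DTAM}\label{sec-bound}

When $q_p$ is small, one step may remove only a small fraction of the error. We therefore compare the loss in a step with the progress made in that step and the preceding ones, and not with the whole error. Four lemmas prepare the main theorem.

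The first concerns the subproblem \eqref{QP}. Suppose that $|V^p|>k$, and put
\[
z^p=u^p\circ w^p,\qquad \tv^p=v(z^p),\qquad \pi^p=(\tv^p-v^p)_{V^p}.
\]
By \eqref{vlip}, $\|\pi^p\|\le\delta\|z^p-x^p\|$. We omit the index $p$ when only one step is involved, except in $x^p$. The optimality conditions for \eqref{QP} provide a multiplier $\lambda=\lambda_p\in\mathbb{R}$ such that, for $i\in V$,
\begin{equation}\label{KKT}
u_i(\tv_i-z_i)+\lambda\ge0\ \text{ if }w_i>0,\qquad u_i(\tv_i-z_i)+\lambda\le0\ \text{ if }w_i<1.
\end{equation}
Let $\Pi_i$ be the projection onto the interval with endpoints $0$ and $u_i$. Then \eqref{KKT} gives
\begin{equation}\label{clip}
z_i=\Pi_i(\tv_i+\lambda/u_i)\quad\text{if }u_i\ne0.
\end{equation}
Define $o_i=o_i^p=\min\{|r_i|,\lambda_+/|r_i|\}$ if $i\in\Omega$ and $r_i\ne0$, and $o_i=0$ otherwise. When $|V^p|\le k$ we set $\lambda_p=0$ and $\pi^p=o^p=0$.

\begin{Lem}\label{lem-QP}
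Let $|V|>k$ and $\sigma_i=\operatorname{sign}(u_i)$. Then
\begin{equation}\label{exch}
\min\{|u_i|,\sigma_i\tv_i\}\le\max\{|u_j|,|\tv_j|\}\quad\text{for all }i\in W,\ j\in S^{p+1},
\end{equation}
and
\begin{equation}\label{disp}
(1-\delta)\|z-x^p\|\le\min\{L_pG+\Lambda,\ G+\delta\Lambda+\|o\|\}.
\end{equation}
\end{Lem}

\begin{proof}
Suppose that \eqref{exch} fails. Then $|u_i|$ and $\sigma_i\tv_i$ both exceed $|u_j|\ge|z_j|\ge|z_i|$. Hence $w_i<1$, and \eqref{KKT} gives
\[
-\lambda\ge|u_i|(\sigma_i\tv_i-|z_i|)>0.
\]
As $\lambda<0$, \eqref{KKT} shows that $u$ has no zero entry on $\supp(w)$. So $z$ has at least $k$ nonzero entries, and $w_j>0$. Using \eqref{KKT} again, we reach the contradiction
\[
-\lambda\le|u_j|(\sigma_j\tv_j-|z_j|)\le|u_j|(\sigma_i\tv_i-|z_i|)<|u_i|(\sigma_i\tv_i-|z_i|).
\]

To prove \eqref{disp}, note that $\tv_V-x^p=\hr_\Omega+\pi$, and so
\begin{equation}\label{tvx}
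\|\tv_V-x^p\|\le G+\delta\|z-x^p\|.
\end{equation}

\textbf{Case 1.} $\lambda\le0$. Let $\mathcal P=\{u\circ w':\ w'\in[0,1]^n,\ \supp(w')\subseteq V,\ \sum_iw_i'\le k\}$. For such $w'$, \eqref{KKT} yields
\[
\langle\tv_V-z,\ u\circ w'-z\rangle\le-\lambda\Big(\sum_iw_i'-k\Big)\le0.
\]
Thus $z$ is the projection of $\tv_V$ onto the convex set $\mathcal P$. The vector $\bar x=(\Pi_i(x_i^p))_i$ is the projection of $x^p$ onto a box containing $\mathcal P$. It is $k$-sparse, so it lies in $\mathcal P$ and is also the projection of $x^p$ onto $\mathcal P$. Hence $\|z-\bar x\|\le\|\tv_V-x^p\|$. For $i\in T$, \eqref{coef} gives $|\bar x_i-x_i^p|\le|u_i/b_i-v_i|\le\xi_i$, so that $\|\bar x-x^p\|\le\delta\Lambda$. With \eqref{tvx} we get $(1-\delta)\|z-x^p\|\le G+\delta\Lambda$, which implies \eqref{disp}.

\textbf{Case 2.} $\lambda>0$. For each $i\in V$, either $z_i=u_i$, or $u_i(\tv_i-z_i)<0\le u_i(u_i-z_i)$. So $z_i$ lies between $\tv_i$ and $u_i$, and
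\begin{equation}\label{between}
|z_i-x_i^p|\le\max\{|\tv_i-x_i^p|,\ |(r_\Omega)_i|\}.
\end{equation}
On $T$ we have $\tv_i-x_i^p=\pi_i$, and on $V\setminus T$ we have $|z_i-x_i^p|\le|u_i|=|r_i|$. Therefore $\|z-x^p\|^2\le\|r_\Omega\|^2+\delta^2\|z-x^p\|^2$. By \eqref{mem},
\[
\|z-x^p\|\le\frac{L_pG+(1+\delta)\Lambda}{\sqrt{1-\delta^2}}\le\frac{L_pG+\Lambda}{1-\delta}.
\]
In view of \eqref{tvx}, the other bound in \eqref{disp} follows from
\[
|z_i-x_i^p|\le|\tv_i-x_i^p|+\xi_i+o_i,\qquad i\in V.
\]
If $(r_\Omega)_i=0$, this is contained in \eqref{between}. If $i\in\Omega$ and $x_i^pr_i<0$, then $|r_i|\le\xi_i$ by \eqref{coef}, and \eqref{between} applies again. In the remaining case, $\Pi_i(x_i^p)=x_i^p$ and $|u_i|\ge|r_i|>0$. Then \eqref{clip} gives $|z_i-x_i^p|\le|\tv_i-x_i^p|+\lambda/|r_i|$, and we combine this with \eqref{between}.
\end{proof}

The next lemma describes one iteration. The key point is the factor $\delta$ in \eqref{Bbound}, which is present for every value of $q_p$.

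\begin{Lem}\label{lem-step}
For every $p\ge0$,
\begin{gather}
F(x^{p+1})\le F(x^p)-(1-\delta)G_p^2+(1+\delta)B_p^2,\label{descent}\\
(1-\delta)\|x^{p+1}-x^p\|\le\sqrt{G_p^2+B_p^2},\qquad G_p\le(1+\delta)\|x^{p+1}-x^p\|+B_p,\label{move}\\
\sqrt\alpha\,\big((1-\delta)E_p-\eps\big)\le G_p+2(1+\delta)\Lambda_p/L_p.\label{alphaE}
\end{gather}
Moreover, there is $\omega_p\in[0,1]$ such that
\begin{gather}
\omega_p\big((1-\delta)E_p-\eps\big)\le G_p+(1+\delta)\Lambda_p/L_p,\label{omegaE}\\
(1-\delta)B_p\le\delta\big((1+\sqrt2)LG_p+(3+\delta)\Lambda_p\big)+L\omega_p\eps.\label{Bbound}
\end{gather}
\end{Lem}

\begin{proof}
Let $h=v_{S^{p+1}}-x^p=\hr_{S^{p+1}}-x^p_W$. The last two vectors have disjoint supports. Also $\|\hr_{S^{p+1}}\|^2=G^2-\|\hr_W\|^2$ and $B^2=\|\hr_W\|^2+\|x^p_W\|^2$. As in \cite{JTD11},
\[
F(x^{p+1})\le F(x^p+h)\le F(x^p)-(1-\delta)\|\hr_{S^{p+1}}\|^2+(1+\delta)\|x^p_W\|^2,
\]
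and \eqref{descent} follows. By \eqref{split}, $x^{p+1}-x^p=h+(v^{p+1}-v^p)_{S^{p+1}}$ and $\hr^p_{S^{p+1}}=(\hr^p-\hr^{p+1})_{S^{p+1}}$. These identities, \eqref{vlip} and \eqref{rlip} give \eqref{move}. Next, \eqref{alpha} and \eqref{mem} give
\[
\sqrt\alpha\,L_p\|\hr\|_{[k]}\le\|r_\Omega\|+(1+\delta)\Lambda\le L_pG+2(1+\delta)\Lambda.
\]
Since $\|\hr\|_{[k]}\ge\|\hr_S\|=\|\hr_{S\cup T}\|$, we obtain \eqref{alphaE} from \eqref{err}.

If $|V|\le k$, then $B=0$ and we take $\omega=0$. Otherwise put
\[
d=|V|-k,\quad \ell=|S\setminus V|,\quad \omega=\sqrt{d/(d+\ell)},\quad N=\Omega\setminus T,\quad U=V\cup S.
\]
We have $|N|\ge d$, and no entry of $|r|$ on $S\setminus V$ exceeds any entry of $|r|$ on $N$. Hence $\|r_{S\setminus V}\|\le\sqrt{\ell/d}\,\|r_N\|$. With $\Delta=r-L_p\hr$, this and the Cauchy--Schwarz inequality give
\[
L_p\|\hr_{S\setminus V}\|\le\sqrt{\ell/d}\,\big(L_pG+\|\Delta_N\|\big)+\|\Delta_{S\setminus V}\|\le\sqrt{\ell/d}\,L_pG+\|\Delta_U\|/\omega.
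\]
Because $\|\hr_U\|^2=G^2+\|\hr_{S\setminus V}\|^2$, it follows from \eqref{mem} that
\begin{equation}\label{select}
\omega L_p\|\hr_U\|\le L_pG+(1+\delta)\Lambda.
\end{equation}
Together with \eqref{err}, this proves \eqref{omegaE}.

The set $V\setminus S$ has $d+\ell$ elements. Let $D$ consist of $d$ of them at which $|v|$ is smallest. By \eqref{err},
\[
\|v_D\|\le\omega(\delta E_p+\eps)\le\omega\,\frac{\delta\|\hr_U\|+\eps}{1-\delta},
\]
and so \eqref{select} yields
\begin{equation}\label{vD}
(1-\delta)L_p\|v_D\|\le\delta\big(L_pG+(1+\delta)\Lambda\big)+L_p\omega\eps.
\end{equation}
Let $\chi_i=\max\{\xi_i,|\pi_i|\}$. We claim that
\[
|v_i|\le L_p|v_j|+\chi_i+\chi_j\quad\text{for }i\in W,\ j\in S^{p+1}.
\]
This is clear if $|v_i|\le\xi_i$. Otherwise $u_i$ and $v_i$ have the same sign by \eqref{coef}. The left side of \eqref{exch} is then at least $|v_i|-\chi_i$ and the right side is at most $L_p|v_j|+\chi_j$, which proves the claim. Since $|W|=|D|$, we can pair the elements of $W\setminus D$ with those of $D\setminus W\subseteq S^{p+1}$. The claim then gives $B\le L_p\|v_D\|+\sqrt2\,\|\chi_V\|$. Finally, \eqref{mem} and \eqref{disp} give
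\[
\|\chi_V\|\le\delta\sqrt{\Lambda^2+\|z-x^p\|^2}\le\frac{\delta}{1-\delta}\big(L_pG+\sqrt2\,\Lambda\big).
\]
Combining the last two estimates with \eqref{vD} proves \eqref{Bbound}.
\end{proof}

Lemma \ref{lem-step} is sufficient when $\beta$ stays away from $1$. For $\beta$ near $1$ it is wasteful to add up the losses $B_p^2$, since an index may leave the support and return many times. We shall instead bound the net loss over a block of about $L$ iterations.

In the next two lemmas we assume that
\begin{equation}\label{regime}
\beta\ge1/2,\qquad \delta\le\eta:=c_0/L,
\end{equation}
where $c_0\le1/20$ is a sufficiently small absolute constant. The implied constants in these lemmas do not depend on $c_0$. Let $H=\lceil L\rceil$, so that $H\le2L$ and $1/8\le\beta^H\le1/2$. For $l\ge0$ put
\[
I_l=\{lH,\dots,(l+1)H\},\qquad D_l=\max_{s,t\in I_l}\|x^s-x^t\|,\qquad R_l=\sum_{j=0}^l2^{j-l}D_j.
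\]
We call the block $I_l$ \emph{active} if $\eps\le\eta E_t$ for all $t\in I_l$. Set $\eps_l=0$ if $I_l$ is active and $\eps_l=\eps$ otherwise. For a fixed block we write $R=R_l+L\eps_l$.

\begin{Lem}\label{lem-block}
Assume \eqref{regime}. For $a\in I_l$,
\begin{equation}\label{past}
\sum_{t=0}^{(l+1)H}\beta^{(a-t)_+}\|x^t-x^a\|\le12LR_l.
\end{equation}
For $lH\le t<(l+1)H$,
\begin{equation}\label{block}
\begin{gathered}
\Lambda_t\lesssim L_tR_l,\qquad G_t\lesssim R,\qquad \|r^t_{\Omega^t}\|\lesssim L_tR,\\
\|\hr^t\|_{[q_t]}\lesssim R,\qquad \|\pi^t\|\lesssim\delta(R+\|o^t\|).
\end{gathered}
\end{equation}
\end{Lem}

\begin{proof}
A term of \eqref{past} with $t\in I_j$ is at most $2^{j+1-l}(D_j+\dots+D_l)$, and $|I_j|\le3L$. Summing over $j$ proves \eqref{past}. The bound on $\Lambda_t$ is immediate for $l=0$. For $l\ge1$ it follows from \eqref{past} and $L_t\ge L/2$.

If the block is active, \eqref{omegaE} gives $\omega_tE_t\lesssim G_t+R_l$, and hence $L\omega_t\eps\lesssim c_0(G_t+R_l)$. So for every block, \eqref{Bbound} yields $B_t\lesssim c_0(G_t+R_l)+L\eps_l$. By \eqref{move}, $G_t\le2R_l+B_t$. Thus $G_t\lesssim R$ if $c_0$ is small. The next two bounds follow from \eqref{mem}, and the last one from \eqref{disp} and $\delta\Lambda_t\lesssim R$.
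\end{proof}

\begin{Lem}\label{lem-net}
Assume \eqref{regime}. For all $a\le b$ in $I_l$,
\[
\|x^a_{T^a\setminus T^b}\|\lesssim c_0R_l+L\eps_l.
\]
\end{Lem}

\begin{proof}
We may assume that $a<b$. In this proof $v=v^a$ and $J=T^a\setminus T^b$. It suffices to show that $\|v_J\|\lesssim c_0R+L\eps_l$. Define
\[
\bar\xi=\sum_{t=0}^b\beta^{(a-t)_+}|v^t-v|+\sum_{a\le t<b,\ \lambda_t\le0}|\pi^t|,\qquad \zeta=L|v|+\bar\xi,\qquad \tau_s=\min_{j\in\Omega^s}|r^s_j|.
\]
By \eqref{vlip} and Lemma \ref{lem-block}, $\|\bar\xi\|_{[k]}\lesssim\delta LR\le c_0R$. For $a\le t\le b$, \eqref{coord} gives
\begin{equation}\label{frozen}
|v_i^t-v_i|\le\bar\xi_i,\qquad |r_i^t-\mu_i^tv_i|\le\bar\xi_i,\qquad |u_i^t-b_i^tv_i|\le\bar\xi_i,
\end{equation}
where the last inequality is for $i\in V^t$. In particular $|u_i^t|\le\zeta_i$. If $t<b$, $|V^t|>k$ and $\lambda_t\le0$, then also $|\tv_i^t-v_i|\le\bar\xi_i$ on $V^t$.

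Let $J_0=\{i\in J:|v_i|\le4\bar\xi_i\}$. Then $\|v_{J_0}\|\lesssim c_0R$. For $i\in J\setminus J_0$, let $t(i)$ be the last $t\in[a,b)$ with $i\in V^t$. Then $i\notin T^{t(i)+1}$, while $v_i^{t(i)+1}\ne0$ by \eqref{frozen}. So \eqref{split} shows that $i\in W^{t(i)}$. Consequently
\begin{equation}\label{out}
i\notin S^{t+1}\quad\text{for }t(i)\le t<b.
\end{equation}
We divide the remaining indices into
\[
J_1=\Big\{i\in J\setminus J_0:\ |v_i|\le4\min_{j\in S^{t(i)+1}}\zeta_j\Big\},\qquad J_2=J\setminus(J_0\cup J_1).
\]

\emph{Part I. The estimate on $J_1$.} Put $Z=\|\zeta_{\overline S}\|_{[k]}$. By \eqref{err}, $Z\lesssim L(\delta E_a+\eps)+c_0R$. If the block is active, this gives $Z\lesssim c_0(E_a+R)$. If it is not, then $E_a\le\eps/\eta+R$, and so $Z\lesssim c_0R+L\eps_l$.

Clearly $\|v_{J_1\setminus S}\|\le Z$. List $J_1\cap S$ as $i_1,i_2,\dots$ in nondecreasing order of $t(i)$. For $t=t(i_j)$ we have $|S^{t+1}|=k=|S|$, so \eqref{out} gives $|S^{t+1}\setminus S|=|S\setminus S^{t+1}|\ge j$. Hence $|v_{i_j}|$ is at most four times the $j$th largest entry of $\zeta_{\overline S}$. It follows that $\|v_{J_1}\|\le5Z$. This is the required estimate unless the block is active and $E_a>K_0R$, where $K_0$ is a large absolute constant, chosen below independently of $c_0$.

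Consider this last case, and let $U=S\setminus T^a$ and $\ell=|U|$. By \eqref{err}, $\|\hr^a_U\|\ge(1-2\eta)E_a>0$, so $\ell\ge1$. For $a\le s<b$, the bounds \eqref{rlip}, \eqref{mem} and \eqref{block} give $\|r^s-L_s\hr^a\|_{[k]}\lesssim L_sR$ and $\|r^s_{\Omega^s}\|\lesssim L_sR$. Thus, if $K_0$ is large,
\[
\sqrt\ell\,\tau_s\ge\|r^s_{U\setminus\Omega^s}\|\ge L_sE_a/2.
\]
Let $a\le t<b$ and $N_t=S^{t+1}\setminus T^a$. Each $j\in N_t$ belongs to $\Omega^s$ for some $s\in[a,t]$. By \eqref{frozen}, it satisfies $|v_j|+\bar\xi_j\ge\tau_s/L_s\ge E_a/(2\sqrt\ell)$. On the other hand, $v_{N_t}=(\hr^a-\hr^{t+1})_{N_t}$, so that $\|v_{N_t}\|+\|\bar\xi_{N_t}\|\lesssim R$. Therefore
\[
|N_t|\lesssim\ell R^2/E_a^2,
\]
and $|N_t|\le\ell/2$ if $K_0$ is large. For $i\in J_1$ and $t=t(i)$ we get $|S^{t+1}\setminus S|=|S\setminus S^{t+1}|\ge\ell/2$, and hence $v_i^2\le32Z^2/\ell$. Taking for $t$ the largest of these times, \eqref{out} gives $|J_1|\le|T^a\setminus S^{t+1}|\le|N_t|$. We conclude that $\|v_{J_1}\|\lesssim ZR/E_a\lesssim c_0R$.

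\emph{Part II. The estimate on $J_2$.} Let $i\in J_2$ and $t=t(i)$, and choose $j\in S^{t+1}$ with $\zeta_j<|v_i|/4$. By \eqref{frozen}, $u_i^t$ has the sign $\sigma$ of $v_i$, and both $|u_i^t|$ and $\sigma v_i^t$ are at least $3|v_i|/4$. If $\lambda_t\le0$, then also $\sigma\tv_i^t\ge3|v_i|/4$ and $|\tv_j^t|\le\zeta_j$, which contradicts \eqref{exch}. So $\lambda_t>0$. Since $|z_i^t|\le|z_j^t|\le\zeta_j<|v_i|/4$, we have $w_i^t<1$. Now \eqref{KKT} gives $\lambda_t/|u_i^t|\le|z_i^t|-\sigma v_i^t-\sigma\pi_i^t$, and thus
\begin{equation}\label{pilarge}
|\pi_i^t|\ge|v_i|/2+\lambda_t/|u_i^t|.
\end{equation}

Let $t<s<b$. The index $i$ lies outside $T^{t+1},\dots,T^s$, so $\mu_i^s\ge\max\{1,(\mu_i^t+s-t)/8\}$. It also lies outside $\Omega^s$, so $\tau_s\ge|r_i^s|\ge\frac34\mu_i^s|v_i|$. Since $|u_i^t|\le(2+\mu_i^t)|v_i|$, we obtain
\[
(s-t)|v_i|\lesssim\tau_s,\qquad |u_i^t|\lesssim\tau_s.
\]
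By \eqref{pilarge}, $|v_i|\le2|\pi_i^t|$ and $|v_i|\le|v_i||u_i^t||\pi_i^t|/\lambda_t$. Hence
\[
|v_i|\lesssim\rho_t|\pi_i^t|,\qquad\text{where }\ \rho_t:=\min\Big\{1,\ \min_{t<s<b}\frac{\tau_s^2}{(s-t)\lambda_t}\Big\}
\]
and an empty minimum is $+\infty$. Put $\rho_t=0$ when $\lambda_t\le0$. Summing over $i$ and using \eqref{block}, we get
\begin{equation}\label{J2}
\|v_{J_2}\|^2\lesssim\delta^2LR^2+\delta^2\sum_{a\le t<b}\rho_t^2\|o^t\|^2.
\end{equation}

We estimate the last sum by a dyadic decomposition. For $\theta\in2^{\mathbb Z}$ and $a\le t<b$, let $n_t(\theta)$ be the number of $j\in\Omega^t$ with $\theta\le|r_j^t|<2\theta$. If these numbers are not all zero, let $s=s(\theta)$ be the last time with $n_s(\theta)>0$. Then $\tau_s<2\theta$. An index $j$ counted by $n_t(\theta)$ has $o_j^t\le\min\{2\theta,(\lambda_t)_+/\theta\}$, and so
\[
\rho_to_j^t\le\frac{4\theta}{\max\{1,s(\theta)-t\}}.
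\]
As $\sum_{j\ge1}j^{-2}<\infty$, it follows that
\begin{equation}\label{dyadic}
\sum_{a\le t<b}\rho_t^2\|o^t\|^2\lesssim\sum_\theta\theta^2\max_tn_t(\theta).
\end{equation}
Let $\bar q=\max_{a\le t<b}q_t$ and $\bar r_j=\max_{a\le t<b}|r_j^t|$. At least $\max_tn_t(\theta)$ of the $\bar q$ largest entries of $\bar r$ are $\ge\theta$. So the sum on the right of \eqref{dyadic} is at most $\frac43\|\bar r\|_{[\bar q]}^2$. Furthermore,
\[
\bar r\le L|\hr^a|+\sum_{t=0}^b\beta^{(a-t)_+}|\hr^t-\hr^a|.
\]
Applying \eqref{block} at a time with $q_t=\bar q$, and then \eqref{rlip}, gives $\|\hr^a\|_{[\bar q]}\lesssim R$. With \eqref{rlip} and \eqref{past} we obtain $\|\bar r\|_{[\bar q]}\lesssim LR$. Now \eqref{J2} gives $\|v_{J_2}\|\lesssim\delta LR\le c_0R$.
\end{proof}

To state the main result, define for $0\le\delta<1/3$ and $0\le\beta<1$
\[
\Theta(\delta,\beta)=2M_1^2+\frac{4M_2^2}{1-3\delta},\qquad
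M_1=\frac{(1+\sqrt2)\delta}{(1-\delta)(1-\beta)},\qquad
M_2=\frac{(3+\delta)\delta\beta}{(1-\delta)^2(1-\beta)^2}.
\]
This function is nondecreasing in each variable. Direct evaluation gives
\begin{equation}\label{values}
\Theta(0.225,0)<0.983,\qquad \Theta(0.085,0.4)<0.94,\qquad \Theta(0.05,0.5)<0.67.
\end{equation}

\begin{Thm}\label{main}
There are absolute constants $c_0,c,C>0$ with the following property. Let $y=Ax+\nu$, $S=\mathcal L_k(x)$ and $\nu'=y-Ax_S$. Run DTAM with any $\beta\in[0,1)$ and any integers $q_p\in\{1,\dots,k\}$, and let $\alpha$ satisfy \eqref{alpha}. Suppose that at least one of the following conditions holds:
\begin{itemize}
\item[\rm(a)] $\delta_{3k}<1/3$ and $\Theta(\delta_{3k},\beta)\le0.99$;
\item[\rm(b)] $\delta_{3k}\le c_0(1-\beta)$.
\end{itemize}
Then, for all $p\ge0$,
\begin{equation}\label{bound}
\|x^p-x_S\|\le C\exp\big(-c\,\alpha(1-\beta)p\big)\|x_S\|+\frac{C\eps}{1-\beta},
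\end{equation}
where $\eps=\|A^T\nu'\|_{[3k]}\le\sqrt{1+\delta_{3k}}\,\|\nu'\|$.
\end{Thm}

\begin{proof}
The proof has three parts.

\emph{Part I. Two observations.} Put $\Phi_p=F(x^p)-F(x_S)+3\eps^2$. With $h=x_S-x^p$ we have $F(x^p)-F(x_S)=\|Ah\|^2+2\langle A^T\nu',h\rangle$. Since $\delta<1/3$, it follows that
\begin{equation}\label{Phi}
E_p^2/3\le\Phi_p\le3E_p^2+4\eps^2.
\end{equation}
Next, let $c\in(0,1)$, and suppose that a nonnegative sequence satisfies, for each $j$, one of the inequalities
\begin{equation}\label{alt}
\Psi_{j+1}\le(1-c\alpha)\Psi_j,\qquad \Psi_{j+1}\le(1-c)\Psi_j+CL^2\eps^2.
\end{equation}
Then induction on $j$ gives
\begin{equation}\label{rec}
\Psi_j\le(1-c\alpha)^j\Psi_0+(C/c)L^2\eps^2.
\end{equation}

\emph{Part II. Condition \textup{(b)} with $\beta\ge1/2$.} Let $a\le b$ belong to $I_l$, and let $J=T^a\setminus T^b$. Since $\hr^b$ vanishes on $T^b$ and $\hr^a$ vanishes on $J$,
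\[
F(x^a)-F(x^b)=\|A(x^a-x^b)\|^2-2\langle\hr^b-\hr^a,x^a_J\rangle\ge\tfrac12\|x^a-x^b\|^2-C\|x^a_J\|^2,
\]
where we used \eqref{rlip}. Choose $a\le b$ with $\|x^a-x^b\|=D_l$. Apply this inequality and Lemma \ref{lem-net} to the pairs $(lH,a)$, $(a,b)$ and $(b,(l+1)H)$. The result is
\[
\Phi_{(l+1)H}\le\Phi_{lH}-\tfrac12D_l^2+Cc_0^2R_l^2+CL^2\eps_l^2.
\]
We now fix $c_0$ so small that, in addition, $Cc_0^2\le1/16$. With $R_{-1}=0$ we have $R_l=D_l+R_{l-1}/2$, and hence $D_l^2/2\ge R_l^2/4-R_{l-1}^2/8$. So $\Psi_l:=\Phi_{lH}+R_{l-1}^2/8$ satisfies
\begin{equation}\label{lyap}
\Psi_{l+1}+R_l^2/16\le\Psi_l+CL^2\eps_l^2.
\end{equation}

If $I_l$ is active, then \eqref{alphaE} and \eqref{block} give $\sqrt\alpha\,E_{lH}\lesssim R_l$. Also $\eps\le E_{lH}$ and $E_{(l+1)H}\le E_{lH}+R_l$, so $\alpha\Psi_{l+1}\lesssim R_l^2$ by \eqref{Phi}. If $I_l$ is not active, then $E_{(l+1)H}\le L\eps/c_0+R_l$, so $\Psi_{l+1}\lesssim R_l^2+L^2\eps^2$. In these two cases \eqref{lyap} yields the two alternatives in \eqref{alt}. For $p\in I_l$ we have
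\[
E_p^2\le2E_{(l+1)H}^2+2R_l^2\lesssim\Psi_{l+1},\qquad l+1\ge p/H\ge(1-\beta)p/2.
\]
Since $\Psi_0\le3\|x_S\|^2+4\eps^2$, the bound \eqref{bound} follows from \eqref{rec}.

\emph{Part III. The remaining cases.} If (b) holds with $\beta<1/2$, then (a) holds by \eqref{values}, and $L\le2$. If (a) holds and (b) fails, then $1/2\ge M_2\ge3c_0\beta L=3c_0(L-1)$. So we may assume that (a) holds and that $L\lesssim1$. Condition (a) forces $\delta<0.23$, so $\kappa:=1/3-\delta>1/10$.

Define $X_p,Y_p\ge0$ by $X_0=0$ and
\[
X_{p+1}^2=\beta X_p^2+(1-\beta)(G_p^2+B_p^2),\qquad Y_p^2=\tfrac23G_p^2+\kappa X_p^2,
\]
and now let $\Psi_p=\Phi_p+\kappa LX_p^2$. By \eqref{descent},
\begin{equation}\label{lyap2}
\Psi_{p+1}\le\Psi_p-Y_p^2+\tfrac43B_p^2.
\end{equation}
The triangle inequality, \eqref{move} and the Cauchy--Schwarz inequality give
\[
\Lambda_p\le L\sum_{s=1}^p\beta^s\|x^{p-s+1}-x^{p-s}\|\le\frac{\beta L^2}{1-\delta}X_p.
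\]
Inserting this in \eqref{Bbound}, we find $B_p\le M_1G_p+M_2X_p+C\omega_p\eps$. Another application of the Cauchy--Schwarz inequality gives $\frac43(M_1G_p+M_2X_p)^2\le\Theta(\delta,\beta)Y_p^2$. Therefore
\begin{equation}\label{BY}
\sqrt{4/3}\,B_p\le\sqrt{0.99}\,Y_p+C\omega_p\eps.
\end{equation}

Let $\eta_1>0$ be a small absolute constant. If $\eps\le\eta_1E_p$, then \eqref{omegaE} gives $\omega_p\eps\lesssim\eta_1Y_p$, while \eqref{alphaE} and \eqref{Phi} give $\alpha\Psi_p\lesssim Y_p^2$. For small $\eta_1$, \eqref{lyap2} and \eqref{BY} then yield $\Psi_{p+1}\le\Psi_p-Y_p^2/200$, which is the first alternative in \eqref{alt}. If $\eps>\eta_1E_p$, they yield $\Psi_{p+1}\le\Psi_p-Y_p^2/200+C\eps^2$, and \eqref{Phi} gives $\Psi_p\lesssim Y_p^2+\eps^2$. This is the second alternative. Now \eqref{Phi} and \eqref{rec} prove \eqref{bound}.
\end{proof}

\begin{Rem}
For $k\ge2$, inequality \eqref{old} gives $\delta_{3k}<0.081$ and $\beta<0.15$. By \eqref{values}, the hypotheses of \cite[Theorem 3.5]{DTAM} therefore imply condition (a). The ratio in that theorem is at least $\sqrt{1-\gamma^2/k}$, and its noise factor is at least $1/(1-\varrho)\ge k/\gamma^2$. In the same range of $\beta$, \eqref{bound} has ratio at most $\exp(-c/k)$ and an absolute noise factor. We have not computed $c$ and $C$, so this comparison of the conclusions is one of orders.
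\end{Rem}

\begin{Rem}
By the estimate recalled in the introduction, a normalized Gaussian matrix with $m\ge C(1-\beta)^{-2}k\ln(en/k)$ rows satisfies (b) with high probability. One such matrix serves for all signals, all $\gamma$ and all mean functions.
\end{Rem}

The experiments in \cite{DTAM} use $\beta=0.4$ and the function
\begin{equation}\label{lse}
f(h)=\ln\Big(\frac1k\sum_{i=1}^k\exp(h_i)\Big).
\end{equation}
For this function the rate is also free of $k$.

\begin{Cor}\label{cor}
Let $q_p$ be given by \eqref{rule} and \eqref{lse}, with any $\gamma\in(0,1]$. Assume \textup{(a)} or \textup{(b)}; for example, let $\beta\le0.4$ and $\delta_{3k}\le0.085$. Then \eqref{bound} holds with $\alpha=\gamma/(e-1)$. If moreover $\nu=0$ and $x\ne0$ is $k$-sparse, then $x^p=x$ for all
\[
p\ge\frac{C}{\gamma(1-\beta)}\ln\frac{2\|x\|}{\min_{i\in\supp(x)}|x_i|}.
\]
\end{Cor}

\begin{proof}
On $[0,1]^k$, Jensen's inequality and the bound $\exp(t)\le1+(e-1)t$ for $t\in[0,1]$ give $\|h\|_1/k\le f(h)\le(e-1)\|h\|_1/k$. Let $h$ be as in \eqref{rule}, and let $h'=h_{\mathcal L_{q_p}(h)}$. Then $\|h'\|_1\ge\gamma\|h\|_1/(e-1)$. If $\tau$ is the smallest retained entry, then $\|h'\|^2\ge\tau\|h'\|_1$ and $\|h-h'\|^2\le\tau\|h-h'\|_1$. Hence $\|h'\|^2/\|h\|^2\ge\|h'\|_1/\|h\|_1$, which proves \eqref{alpha}.

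In the noiseless sparse case, \eqref{bound} gives $\|x^p-x\|<\min_{i\in\supp(x)}|x_i|$ for the stated values of $p$. Then $\supp(x)\subseteq S^p$, and S3 returns $x$.
\end{proof}

\section{Optimality of the dependence on the forgetting factor}\label{sec-sharp}

We now show that neither condition (b) nor the noise term in \eqref{bound} can be improved by more than a constant factor.

\begin{Thm}\label{sharp}
There are absolute constants $K$ and $\beta_0<1$ with the following property. Let $\beta\in[\beta_0,1)$, and run DTAM with $k=6$ and the rule \eqref{rule}, where $\gamma=1$ and the mean function is arbitrary.
\begin{itemize}
\item[\rm(i)] There are a matrix with $m<n$ and $\delta_{3k}\le9K(1-\beta)$, and a $k$-sparse vector $x$, such that for $y=Ax$ no iterate equals $x$, and $\|x^p-x\|\ge1$ for all $p\ge2$.
\item[\rm(ii)] There are a matrix with $m<n$ and $\delta_{3k}\le c_0(1-\beta)$, a $k$-sparse vector $x$ and a noise vector $\nu\ne0$ such that $\|x^p-x\|\ge\|\nu\|/(3K(1-\beta))$ for all $p\ge2$.
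\end{itemize}
\end{Thm}

\begin{proof}
The idea is that six indices outside $\supp(x)$ take turns accumulating memory and keep index $2$ out of the support. We first choose $K$ large, and then let $L=1/(1-\beta)$ be large in terms of $K$. Implied constants do not depend on $K$. In this proof $\eta=K/L$, $J=\{5,\dots,10\}$, and $\ee_1,\dots,\ee_{10}$ is the standard basis of $\mathbb{R}^{10}$.

\emph{Part I. The construction.} Let $A$ have the columns $A_1=\ee_1$ and $A_i=\tilde A_i+s_i\ee_1$ for $2\le i\le10$, where $\tilde A_i=\ee_i$ for $i=2,3,4$. The remaining data in the two cases are
\[
\begin{array}{lllll}
\text{(i)}&\tilde A_j=\ee_j+\eta(\ee_2+\ee_4),&\nu=0,&\theta=\dfrac{\eta(1+1/L)}{1+8\eta^2},&\theta_1=\dfrac{\eta/L}{1+3\eta^2},\\[3mm]
\text{(ii)}&\tilde A_j=\ee_j,&\nu=\eta\sum_{i\in J}\ee_i,&\theta=\eta,&\theta_1=\eta,
\end{array}
\]
for $j\in J$. For large $L$ we have $0<\theta_1\le\eta\le\theta\le2\eta$. Let
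\[
x_2=1,\qquad x_3=K^2,\qquad x_4=1/L,\qquad x_J=0,\qquad x_1=L^3-\sum_{i=2}^4s_ix_i.
\]
Then $y=L^3\ee_1+\ee_2+K^2\ee_3+\ee_4/L+\nu$ does not depend on the $s_i$. We choose these numbers so that
\[
r^0=A^Ty=(L^3,\ L,\ K-\theta_1/2,\ 0,\ K,\ K,\ K,\ K-\theta_1,\ K-\theta_1,\ K-\theta_1)^T.
\]
This requires only $|s_i|\lesssim L^{-2}$. In case (i) the operator norm of $A-I$ is at most $\sqrt{12}\,\eta+CL^{-2}\le4\eta$, so all RICs are at most $9\eta$. In case (ii) they are at most $CL^{-2}\le c_0/L$.

To obtain $m<n$, replace $A$ by $\operatorname{diag}(A,A_0)$, where $A_0\in\mathbb{R}^{(N-1)\times N}$ has orthonormal rows orthogonal to the vector of ones, and extend $x$, $y$ and $\nu$ by zeros. The RIC of order $18$ of $A_0$ is $18/N$, which is negligible for large $N$. We shall see that $r^p$ always has at least six nonzero entries. Hence $q_p=6$, and the new coordinates, on which the gradient vanishes, are never selected.

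The first step gives $T^1=\{1,2,3,5,6,7\}$. Solving the least squares problem, we find $x_j^1=\theta_1$ for $j=5,6,7$ and $\hr_j^1=\theta_1$ for $j=8,9,10$. Also $0<x_2^1\le1$, $x_3^1=K^2$ and $0\le\hr_4^1\le1/L$. Thus
\begin{equation}\label{r1}
r_j^1=\beta K\quad(j=5,6,7),\qquad r_j^1=\beta K+\theta_1/L\quad(j=8,9,10).
\end{equation}
We shall prove by induction that
\begin{equation}\label{claim}
S^t\text{ consists of }1,\ 3\text{ and four elements of }J\cap\Omega^{t-1}\qquad(t\ge2).
\end{equation}
This implies the theorem, because $x_2=1$, $x_4\ne0$, and $\|\nu\|=\sqrt6\,K/L$ in case (ii). For a set $S^t$ as in \eqref{claim}, the least squares problem gives $T^t=S^t$ and
\[
x_j^t=\theta\ \ (j\in J\cap T^t),\quad \hr_j^t=\theta\ \ (j\in J\setminus T^t),\quad x_3^t=K^2,\quad \tfrac12\le\hr_2^t\le1,\quad 0\le\hr_4^t\le1/L.
\]
For these $t$ and for $t=1$ we also have $|x_1^t-x_1|\le1$. Fix $p\ge1$ and assume \eqref{claim} for $2\le t\le p$.

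\emph{Part II. The memory vector.} For $1\le t\le p$ and $j\in J$, the formulas above give
\[
r_1^t=\beta^tL^3,\qquad L/2\le r_2^t\le L,\qquad 0\le r_4^t\le1,\qquad 0<r_3^t<\beta^tK\le r_j^t\le2K.
\]
In particular $2\in\Omega^t$, and $\Omega^t$ omits an index at which $r^t$ attains its minimum over $J$.

Consider $P_t=\sum_{j\in J}(K/6-r_j^t)_+$, so that $P_1=0$. Let $t<p$. Multiplying $r^t$ by $\beta$ increases this sum by at most $K/L=\eta$. The omitted index then receives the increment $\theta\ge\eta$. So $P_{t+1}\le P_t$ if $\min_{j\in J}r_j^t\le K/6-\theta$, and $P_{t+1}\le6\theta+\eta$ otherwise. Hence $P_t\le7\theta\le1$, and
\[
K/7\le r_j^t\le2K\qquad(j\in J,\ 1\le t\le p).
\]
It follows that $\Omega^t$ consists of $2$ and five elements of $J\cup\{1\}$. Together with \eqref{r1}, this shows that $d:=|V^p|-6\in\{1,2,3\}$.

We also need the implication
\begin{equation}\label{d3}
r_1^p>2K\ \Longrightarrow\ d=3.
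\end{equation}
For $p=1$ it follows from \eqref{r1}. Let $p\ge2$ and $r_1^p>2K$. For $1\le t<p$ the set $\Omega^t$ contains $1$, so $J\cap T^{t+1}=J\cap\Omega^t$. Suppose that the entries of $r^t$ on $J$ differ by at most $\theta$, as they do for $t=1$. The two smallest ones receive the increment $\theta$. They become strictly the two largest at time $t+1$, and the entries again differ by at most $\theta$. By induction, $\Omega^p$ contains both elements of $J\setminus T^p$, as well as $2$. This proves \eqref{d3}.

\emph{Part III. The thresholding step.} We omit the index $p$. The set $V$ consists of $1,2,3$ and $3+d$ elements of $J$. We have $u_1\ge L^3/2$, $L/2\le u_2\le2L$ and $u_3=K^2$. For $j\in J\cap V$, we have $K/7\le u_j\le3K$ if $j\in\Omega$, and $0<u_j\le\theta$ otherwise.

Take $w_2'=0$ and $w_3'=1$. Take $w_1'=1$ if $r_1\le2K$, and $w_1'=x_1^p/u_1$ otherwise. By \eqref{d3}, the remaining weight $5-w_1'$ can be distributed over $J\cap V$. This gives a feasible point of \eqref{QP} with $\|u\circ w'-x\|\lesssim K$. Hence $F(z)\lesssim K^2$, and so
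\[
\|z-x\|\lesssim K,\qquad \|(\tv-x)_V\|\le\delta\|z-x\|+\eps\le1.
\]
In particular $z_1,z_3>3K\ge z_j$ for $j\in J$.

Since $\sum_{i\in V}(1-w_i)=d\le3$ and $|J\cap\Omega|\ge4$, some $j\in J\cap\Omega$ has $w_j\ge1/4$. By \eqref{KKT},
\[
\lambda\ge u_j(z_j-\tv_j)\ge\frac K7\Big(\frac K{28}-1\Big).
\]
For large $K$, \eqref{clip} now gives $z_j\ge\min\{K/7,\ \lambda/(3K)-1\}>3$ for every $j\in J\cap\Omega$.

It remains to show that $z_2\le3$. If $w_i<1$ for some $i\in V\setminus\{1,2\}$, then \eqref{KKT} gives $\lambda\le u_i(z_i-\tv_i)\lesssim K^3$. By \eqref{clip}, $z_2\le2+2\lambda/L\le3$. If there is no such $i$, then $w_1+w_2=2-d$. As $w_1>0$, this forces $d=1$, and $r_1\le2K$ by \eqref{d3}. Then $w_2=1-w_1=(u_1-z_1)/u_1\lesssim K/L^3$, and again $z_2\le3$.

Thus the six largest entries of $z$ are $z_1$, $z_3$ and four entries indexed by $J\cap\Omega$. This is \eqref{claim} for $t=p+1$.
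\end{proof}

\section{Conclusions}\label{sec-con}

We have shown that DTAM recovers sparse vectors under a restricted isometry condition that depends only on the forgetting factor. The sparsity level, the parameter $\gamma$ and the mean function enter the error bound only through the rate. The largest value of $\delta_{3k}$ that guarantees recovery for all these parameters has order exactly $1-\beta$ as $\beta\to1$, and the worst-case noise amplification has order exactly $1/(1-\beta)$. We do not claim that the numerical constants in condition (a), or the factor $1-\beta$ in the rate, are best possible. Our examples use $\gamma=1$, so a particular selection rule with $\gamma<1$ might tolerate a longer memory.

\end{document}
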